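# A SHORT CONVERGENCE PROOF FOR A SCHEME SOLVING QUASI-VARIATIONAL INCLUSIONS AND QUASIMONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

We give a short proof of the weak convergence theorem of Yu, Chen and Zhu for their resolvent and extragradient-type scheme in Hilbert spaces. Quasimonotonicity is applied once, on a small ball, and convergence of the whole sequence is reduced to a fact about real sequences. We work under their hypotheses, with a finiteness condition relaxed to countability. We also state, in a weakened form, a continuity property at points of the feasible set that their proof uses but their hypotheses omit. It is automatic if the operator is continuous or the feasible set has nonempty interior. An example shows that the theorem is false without it.

**Keywords:** quasi-variational inclusions, quasimonotone variational inequalities, weak cluster points, weak convergence.

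**MSC2020:** 47J25, 47J20, 47H05, 65K15.

## 1. Introduction

Let $\mathcal D$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$. Given $U:\mathcal D\to\mathcal H$ and $G:\mathcal H\to2^{\mathcal H}$, the quasi-variational inclusion is the problem
$$\text{find } x\in\mathcal D \text{ such that } 0\in U(x)+G(x). \tag{1}$$
We write $(U+G)^{-1}(0)$ for its solution set. The standard approach to (1) alternates a forward step for $U$ with the resolvent of $G$ (see [2]).

Given $F:\mathcal H\to\mathcal H$, consider also the variational inequality
$$\text{find } x\in\mathcal D \text{ such that } \langle F(x),y-x\rangle\ge0,\quad\forall y\in\mathcal D, \tag{2}$$
and its dual
$$\text{find } x\in\mathcal D \text{ such that } \langle F(y),y-x\rangle\ge0,\quad\forall y\in\mathcal D. \tag{3}$$
Their solution sets are $\mathrm{VI}(F,\mathcal D)$ and $\mathrm{DVI}(F,\mathcal D)$. Extragradient-type methods do not increase the distance to solutions of (3). When $F$ is only quasimonotone, however, their weak cluster points need not solve (3), so Opial's argument [6] does not suffice.

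Liu and Yang [5] overcame this for Tseng's method. They showed that each weak cluster point solves (3) or is a zero of $F$, and they assumed that only finitely many zeros fail to solve (3). Yu, Chen and Zhu [10, Theorem 3.1] proved a theorem of this kind for a scheme that solves (1) and (2) together. Their proof identifies the cluster points through two cases and a sequence of perturbed test points. It then separates the cluster points by polyhedral regions and traps the iterates in one region. The later works [8, 11] on related methods keep this structure, with weak neighbourhoods as the regions.

The purpose of this article is to prove the theorem of [10] more simply. There are three changes.

- The single estimate (12), obtained from quasimonotonicity on a fixed ball, replaces the cases and the perturbation sequence.
- The separating regions are not needed. It is enough that a bounded real sequence whose increments tend to zero has an interval of cluster values. This also allows countably many exceptional zeros.
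- The inclusion is handled through the strong convergence of $U(t_n)$. This avoids both the comparison of resolvents with different parameters and the demiclosedness principle for nonexpansive maps.

Several ingredients are borrowed. The fact about real sequences is the one-dimensional case of Ostrowski's theorem [7]; Bauschke, Dao and Moursi [3] applied that theorem to Fejér monotone sequences in finite dimensions. The strong convergence of $U(t_n)$ is classical in forward-backward splitting [2]. Estimate (12) is a quantitative form of an alternative known for exact solutions [4, 9], and the use of quasimonotonicity on a neighbourhood is familiar from existence theory [1]. Inequalities (7) and (8) appear in [10]. Everything we need beyond the textbook facts of Section 2 is proved below.

One hypothesis needs care. In [10], $F$ is assumed quasimonotone on $\mathcal H$ and Lipschitz on $\mathcal D$. Yet the limit taken after formula (42) there uses continuity of $F$ at every point of $\mathcal D$, along points that may lie outside $\mathcal D$. We require this only at a dense set of points of $\mathcal D$, as condition (a5). Example 3.1 shows that the theorem is false if nothing of the kind is assumed.

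## 2. Preliminaries

Weak and strong convergence are written $\rightharpoonup$ and $\to$. The operator $F$ is *quasimonotone* if
$$\langle F(s),t-s\rangle>0\ \Longrightarrow\ \langle F(t),t-s\rangle\ge0,\quad\forall s,t\in\mathcal H.$$
For $\lambda>0$, the operator $U$ is *$\lambda$-inverse strongly monotone* if $\langle U(s)-U(t),s-t\rangle\ge\lambda\|U(s)-U(t)\|^2$ for all $s,t\in\mathcal D$.

We use the following standard facts [2].

**(c1)** The projection $proj_{\mathcal D}$ is nonexpansive, and $\langle v-proj_{\mathcal D}(v),proj_{\mathcal D}(v)-y\rangle\ge0$ for $v\in\mathcal H$ and $y\in\mathcal D$.

**(c2)** If $G$ is maximal monotone and $\alpha>0$, then $\mathrm{Res}^G_\alpha=(I+\alpha G)^{-1}$ is a nonexpansive map from $\mathcal H$ to the domain of $G$.

**(c3)** If $G$ is maximal monotone, $v_n\in G(u_n)$, $u_n\rightharpoonup u$ and $v_n\to v$, then $v\in G(u)$.

**(c4)** If $F|_{\mathcal D}$ is continuous, then $\mathrm{DVI}(F,\mathcal D)\subset\mathrm{VI}(F,\mathcal D)$. (Test (3) at $x+\theta(y-x)$, divide by $\theta$, and let $\theta\downarrow0$.)

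## 3. Main results

We make the following assumptions.

**(a1)** $G$ is maximal monotone and its domain lies in $\mathcal D$.

**(a2)** $U$ is $\lambda$-inverse strongly monotone.

**(a3)** $F$ is quasimonotone on $\mathcal H$ and $\nu$-Lipschitz on $\mathcal D$.

**(a4)** If $x_n\rightharpoonup x$ and $\liminf_n\|F(x_n)\|=0$, then $F(x)=0$.

**(a5)** The points of $\mathcal D$ at which $F:\mathcal H\to\mathcal H$ is continuous are dense in $\mathcal D$.

Conditions (a1)–(a4) are those of [10], and (a5) was discussed in the introduction. It follows from (a3) whenever $\mathcal D$ has nonempty interior, since that interior is then dense in $\mathcal D$. Put
$$\Delta=(U+G)^{-1}(0)\cap\mathrm{DVI}(F,\mathcal D),\qquad E=\{x\in\mathcal D:F(x)=0\}\setminus\mathrm{DVI}(F,\mathcal D),$$
and assume that $\Delta\ne\emptyset$. Fix $\vartheta,\varrho,\kappa\in(0,1)$. Let the sequences $\{\alpha_n\}$, $\{\tau_n\}$, $\{\gamma_n\}$ lie in compact subsets of $(0,2\lambda)$, $(0,1)$, $(0,2)$, respectively. This covers all the parameters allowed in [10].

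**Algorithm 3.1** ([10]). Choose $t_0\in\mathcal D$, and pass from $t_n$ to $t_{n+1}$ as follows.

*Step 1.* Put
$$u_n=\mathrm{Res}^G_{\alpha_n}(t_n-\alpha_nU(t_n)),\qquad s_n=(1-\tau_n)t_n+\tau_nu_n.$$
Let $\mu_n$ be the first of $\vartheta,\vartheta\varrho,\vartheta\varrho^2,\dots$ for which $r_n=proj_{\mathcal D}(s_n-\mu_nF(s_n))$ satisfies
$$\mu_n\|F(s_n)-F(r_n)\|\le(1-\kappa)\|s_n-r_n\|. \tag{4}$$

*Step 2.* Put $e_n=s_n-r_n$ and $p_n=e_n+\mu_nF(r_n)$. Let $q_n=\|e_n\|^2p_n/\|p_n\|^2$ if $e_n\neq0$, and $q_n=0$ otherwise. Set
$$t_{n+1}=proj_{\mathcal D}(s_n-\kappa\gamma_nq_n).$$

Our $\mu_n$ is the number $\vartheta\varrho_n$ of [10].

**Proposition 3.1.** *Under the assumptions above, the algorithm is well defined, and*
$$\min\{\vartheta,(1-\kappa)\varrho/\nu\}\le\mu_n\le1, \tag{5}$$
$$\mu_n\langle F(s_n),r_n-y\rangle\le\langle e_n,r_n-y\rangle,\quad\forall y\in\mathcal D, \tag{6}$$
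$$\langle p_n,s_n-z\rangle\ge\kappa\|e_n\|^2,\quad\forall z\in\Delta. \tag{7}$$

*Proof.* If $t_n\in\mathcal D$, then $u_n,s_n\in\mathcal D$ by (a1). Every trial step not exceeding $(1-\kappa)/\nu$ satisfies (4), so the search stops and (5) holds. Inequality (6) is (c1). For $z\in\Delta$, apply (3) at $r_n$, then (6), then (3) at $s_n$:
$$\langle p_n,r_n-z\rangle\ge\langle e_n,r_n-z\rangle\ge\mu_n\langle F(s_n),r_n-z\rangle\ge-\mu_n\langle F(s_n),e_n\rangle.$$
Adding $\langle p_n,e_n\rangle$ and using (4) gives
$$\langle p_n,s_n-z\rangle\ge\|e_n\|^2-\mu_n\langle F(s_n)-F(r_n),e_n\rangle\ge\kappa\|e_n\|^2.$$
In particular $p_n\ne0$ when $e_n\ne0$, so $t_{n+1}\in\mathcal D$ is defined. □

**Theorem 3.1.** *Assume (a1)–(a5), that $\Delta\neq\emptyset$, and that $E$ is finite or countable. Then, with parameters as above, the sequence $\{t_n\}$ of Algorithm 3.1 converges weakly to a point of $(U+G)^{-1}(0)\cap\mathrm{VI}(F,\mathcal D)$.*

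*Proof.* **Descent.** Let $z\in\Delta$. By (7), $\langle q_n,s_n-z\rangle\ge\kappa\|q_n\|^2$, so
$$\|t_{n+1}-z\|^2\le\|s_n-\kappa\gamma_nq_n-z\|^2\le\|s_n-z\|^2-\kappa^2\gamma_n(2-\gamma_n)\|q_n\|^2. \tag{8}$$
Since $z=\mathrm{Res}^G_{\alpha_n}(z-\alpha_nU(z))$, (c2) and (a2) give
$$\|u_n-z\|^2\le\|t_n-z\|^2-\alpha_n(2\lambda-\alpha_n)\|U(t_n)-U(z)\|^2.$$
Also,
$$\|s_n-z\|^2=(1-\tau_n)\|t_n-z\|^2+\tau_n\|u_n-z\|^2-\tau_n(1-\tau_n)\|t_n-u_n\|^2.$$
Together these yield, for a constant $c>0$,
$$\|t_{n+1}-z\|^2\le\|t_n-z\|^2-c\big(\|U(t_n)-U(z)\|^2+\|t_n-u_n\|^2+\|q_n\|^2\big). \tag{9}$$
Hence $\|t_n-z\|$ converges, and the three terms in parentheses tend to zero. Because $F$ is Lipschitz on $\mathcal D$, the sequences $s_n$, $F(s_n)$, $r_n$, $F(r_n)$, $p_n$ are bounded in turn. Finally, $\|e_n\|^2=\|p_n\|\|q_n\|$ and $\|t_{n+1}-s_n\|\le2\|q_n\|$. Therefore
$$U(t_n)\to U(z),\qquad t_n-u_n\to0,\qquad e_n\to0,\qquad t_{n+1}-t_n\to0. \tag{10}$$

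**Cluster points.** Let $W\subset\mathcal D$ be the nonempty set of weak limits of subsequences of $\{t_n\}$. We claim that
$$W\subset(U+G)^{-1}(0)\cap\big(\mathrm{DVI}(F,\mathcal D)\cup E\big). \tag{11}$$
Take $x\in W$, and let $n$ run through a subsequence with $t_n\rightharpoonup x$. Then $u_n\rightharpoonup x$ and $s_n\rightharpoonup x$. As $U(t_n)$ converges strongly,
$$\lambda\|U(t_n)-U(x)\|^2\le\langle U(t_n)-U(x),t_n-x\rangle\to0.$$
Thus $G(u_n)\ni(t_n-u_n)/\alpha_n-U(t_n)\to-U(x)$, and (c3) gives $x\in(U+G)^{-1}(0)$.

Suppose that $x\notin\mathrm{DVI}(F,\mathcal D)$. The set of $y\in\mathcal D$ with $\langle F(y),x-y\rangle>0$ is nonempty and relatively open in $\mathcal D$. By (a5), it contains a point $y$ at which $F$ is continuous. Since $s_n$ is bounded and $s_n\rightharpoonup x$, there is $\varepsilon>0$ such that, for all large $n$,
$$\langle F(w),s_n-w\rangle>0\quad\text{for all } w\in\mathcal H \text{ with }\|w-y\|\le\varepsilon.$$
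Quasimonotonicity gives $\langle F(s_n),s_n-w\rangle\ge0$ for all these $w$. Minimizing over $w$, and then using (6), (5) and (10), we obtain
$$\varepsilon\|F(s_n)\|\le\langle F(s_n),s_n-y\rangle\le\langle F(s_n),e_n\rangle+\mu_n^{-1}\langle e_n,r_n-y\rangle\to0. \tag{12}$$
By (a4), $F(x)=0$. This proves (11).

**Convergence.** If $a,b\in W\cap\Delta$, then
$$2\langle t_n,a-b\rangle=\|t_n-b\|^2-\|t_n-a\|^2+\|a\|^2-\|b\|^2$$
converges. Hence $\langle a,a-b\rangle=\langle b,a-b\rangle$, that is, $a=b$. By (11), $W$ is therefore at most countable.

Fix $h\in\mathcal H$. The real sequence $\langle t_n,h\rangle$ is bounded, and its increments tend to zero. Any number strictly between its lower and upper limits is crossed infinitely often, and so is a cluster value. Since $\{t_n\}$ is bounded, each cluster value equals $\langle x,h\rangle$ for some $x\in W$. There are only countably many such numbers, so the lower and upper limits agree.

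Thus, for a fixed $x\in W$, we have $\langle t_n,h\rangle\to\langle x,h\rangle$ for every $h$; that is, $t_n\rightharpoonup x$. By (11) and (c4), $x$ solves both (1) and (2). □

The next example plays no part in the proof. It shows that (a5) cannot be deleted, even when $E$ is empty. Its iterates form a slow spiral, like the sequence in [3, Example 2.10].

**Example 3.1.** Let $\mathcal H=\mathbb C\times\mathbb R\cong\mathbb R^3$ and $\mathcal D=\{(\zeta,0):|\zeta|\le2\}$. Let $U=0$, $\lambda=1$, and let $G$ be the normal cone operator of $\mathcal D$, whose resolvents equal $proj_{\mathcal D}$. Define
$$F(\zeta,0)=\big(i(|\zeta|-1)_+\,\zeta,\ 1\big),\qquad F(\zeta,\eta)=(0,\operatorname{sgn}\eta)\quad(\eta\ne0).$$

*The hypotheses.* Quasimonotonicity says that $\langle F(s),t-s\rangle$ and $\langle F(t),s-t\rangle$ are never both positive. For $s=(\zeta,0)$ and $t=(\zeta',0)$, these numbers are nonnegative multiples of $\langle i\zeta,\zeta'\rangle$ and $-\langle i\zeta,\zeta'\rangle$. For any other pair, let $s$ be the point whose last coordinate has the larger modulus; then $\langle F(s),t-s\rangle\le0$. So $F$ is quasimonotone on $\mathcal H$.

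Moreover, $F$ is $3$-Lipschitz on $\mathcal D$, and $0\in\Delta$. Since $\|F\|\ge1$ everywhere, (a4) holds and $E=\emptyset$. Thus all the hypotheses listed in [10] are satisfied.

*The iterates.* Take $\vartheta=1/6$, $\kappa=\varrho=\alpha_n=\tau_n=1/2$, $\gamma_n=1$ and $t_0=(3/2,0)$. Then $s_n=t_n$ and $\mu_n=1/6$. Suppose that $t_n=(\zeta,0)$ with $d=d_n:=|\zeta|-1\in(0,1/2]$. We find $r_n=((1-id/6)\zeta,0)$ and $d':=\|r_n\|-1\in[d,2d]$. Consequently $\kappa\gamma_nq_n=b\,(w\zeta,1)$, where
$$w=\frac{dd'}6+i(d+d'),\qquad b=\frac{d^2}{12(|w|^2+|\zeta|^{-2})}.$$
Here $|w|\le2$, so $d^2/60\le b\le d^2$. Also $b|w|^2\le d^2/12\le\operatorname{Re}w\le d^2/3$. It follows that
$$1-\frac{d^4}3\le\operatorname{Re}(1-bw)\le|1-bw|\le1,\qquad \operatorname{Im}(1-bw)\le-\frac{d^3}{30}.$$
Hence $t_{n+1}=((1-bw)\zeta,0)$ and $0<d_n(1-d_n^3)\le d_{n+1}\le d_n$, so the computation applies to every $n$. Step $n$ turns the iterate clockwise through an angle in $[d_n^3/30,\pi/2)$.

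If $\sum d_n^3$ were finite, then $d_n\ge d_0\prod_k(1-d_k^3)>0$ for all $n$, which is absurd. The total angle is therefore infinite, and $t_n$ visits each closed quadrant of $\mathbb C\times\{0\}$ infinitely often. Since $\|t_n\|>1$, the sequence does not converge.

## 4. Concluding remarks

Under (a1)–(a5), with $\Delta$ nonempty and $E$ at most countable, the weak convergence of Algorithm 3.1 follows from the descent inequality (9), the ball estimate (12), and an observation about real sequences. This contains [10, Theorem 3.1] with the continuity that its original proof uses. Example 3.1 shows that Lipschitz continuity on $\mathcal D$ alone is not enough when $\mathcal D$ has empty interior.
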